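# How Sparse Is Kino-PAX⁺? Nearly Tight Worst-Case Bounds on the Size of Its Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kino-PAX⁺ is a massively parallel kinodynamic planner that expands only the cheapest node in each of $N$ regions. Its guarantees concern an unlimited tree, while its implementation appends nodes to a fixed array. We bound how fast this array can fill. After $n$ iterations and at most $W$ propagations, at most $nN$ nodes are stored, and the expected number of cost at most $C$ is at most $N+2\sqrt{\kappa NW}$. Here $\kappa$ is proportional to $C$ and to the number of regions one propagation can meet. We then construct obstacle-free minimum-time problems of dimension $O(\log N)$ that attain $\min\{nN,\sqrt{NW}\}$ up to polylogarithmic factors. This holds for any constant branching factor and fixed inactivity threshold, once $N$ and $n$ exceed a fixed power of $\log W$. Deleting obsolete nodes does not restore linear size: for large branching factors, the cheapest nodes and their ancestors number $\Theta(N^2)$ in the worst case, already in the plane. The hard problems have smooth dynamics and finitely many controls, and are tailored to the grid.

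## I. Introduction

A motion planner running on a GPU typically reserves its memory before the search begins. An asymptotic guarantee is therefore useful only while the search tree fits in that memory.

Perrault, Ho and Lahijanian [1] introduced Kino-PAX⁺, which divides the state space into $N$ fixed regions and admits a node only if it is the cheapest to reach its region. At most $N$ nodes are active at once. Displaced nodes, however, keep their places in an array of fixed capacity $M$ (called $t_e$ in [1]). The experiments in [1] use $M\le 10N$, and the analysis lets the tree grow without limit.

If the candidates reaching a region had independent, identically distributed costs, then $W$ propagations would produce only $O(N\log W)$ records in expectation [11]. But the candidates are dependent, because one improvement can trigger several more downstream. We determine how large this effect can be. The key construction is a gadget that turns a drop in cost into two drops of half the size, half as far apart in time. The random propagation durations limit how often this can be repeated, and the limit is a square-root law.

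Our contributions are the following.

1. **An upper bound.** For every problem with a non-degenerate cost, the expected number of stored nodes of cost at most $C$ is at most $N+2\sqrt{\kappa NW}$, with $\kappa$ as defined in Theorem 1.
2. **A matching lower bound.** For constant branching factor, fixed inactivity threshold, and $N,n$ at least polylogarithmic in $W$, the size $\min\{nN,\sqrt{NW}\}$ is attained up to polylogarithmic factors. The problems have dimension $O(\log N)$ and polylogarithmic $\kappa$ (Theorem 2).
3. **Early overflow.** Under the branching rule implemented in [1], a planar problem with $\operatorname{polylog}M$ regions overflows the array within $M\operatorname{polylog}M$ iterations, before any solution is found (Corollary 1).
4. **A limit on garbage collection.** Under the same rule, suppose that all nodes other than the cheapest ones and their ancestors are deleted. Then capacity $\Theta(N^2)$ is necessary and sufficient in the worst case (Theorem 3 and Corollary 2).

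The lower bounds are asymptotic, their exponents and constants are not optimized, and the problems depend on the grid and the budget. They do not predict overflow on the benchmarks of [1].

### A. Related Work

*Sparse kinodynamic planners.* SST [2] has $O(\delta^{-d})$ active nodes at resolution $\delta$ in dimension $d$, and also retains their inactive ancestors. Vielmetti et al. [3] bound such ancestors by the number of active nodes times the depth. Our $N^2$ upper bound is the same count. RDG [4] is a grid planner that keeps all displaced nodes. DFT\* [5] has tree-size bounds, but it is a different, deterministic search that proceeds depth by depth. We know of no earlier square-root bound for the random process studied here, and no earlier version of our lower bounds. Moncton and Frew [6] examine how pruning affects near-optimality proofs. Our results do not rely on those proofs.

*Label-correcting algorithms.* Paden and Frazzoli [7] treat dominance pruning as label correcting. Our chain of gadgets adapts the classical example in which asynchronous Bellman–Ford sends exponentially many messages [8]. That example lets an adversary choose the delays, and Tsitsiklis and Stamoulis [9] obtain polynomial message rates under probabilistic assumptions. Here the delays must come from the planner's own sampling, the edge costs are random, and nodes may be suspended. Our upper bound uses the standard argument from the probabilistic analysis of local search that small improvements are rare [10].

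## II. Problem Formulation

As in [1], the system is $\dot x=f(x,u)$, with $f$ Lipschitz and with compact state space $X\subset\mathbb R^d$ and control space $U$. The space $X$ is partitioned into $N$ regions. We use the following part of [1, Assumption 1].

**Assumption 1.** The cost is additive, and every segment of duration $\tau$ costs at least $\tau/K_c$.

The cheapest node of a region is its *representative*, and its cost is the region's *label*. Empty regions have label $\infty$. We adopt the convention that the root represents its own region, with label $0$.

In iteration $t$, each node in the set $V_A$ of active representatives draws $\lambda_t$ independent samples $(u,\tau)$, uniformly from $U\times(0,T_{\rm prop}]$. Applying $u$ for time $\tau$ gives a *candidate* if the segment is valid. In each region, the cheapest candidate is inserted if it improves the label. Ties have probability zero by Assumption 1.

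The branching factor $\lambda_t$ and the set $V_A$ are determined by the earlier iterations. In [1, Algorithm 1], $\lambda_t$ is a constant. The implementation in [1, Appendix] uses

$$\lambda_t=\lfloor M/|V_A|\rfloor. \tag{1}$$

The root is always active. Any other representative is suspended when one of its ancestors is displaced. It is reactivated once its inactivity counter exceeds $I_{\max}$, and the counter is never reset [1, Algorithm 3]. With $I=I_{\max}+1$, this gives the only other property of the rule that we need.

**(P)** A node is active in the first iteration after its insertion. While it is a representative, it is inactive in at most $I$ iterations.

**Definition 1.** The *stored size* $S_n$ is the number of nodes inserted by iteration $n$, including the root. The *live size* $S_n^{\rm live}$ is the number of nodes that, after iteration $n$, are representatives or ancestors of representatives.

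The implementation in [1] occupies $S_n$ slots. With SST's recursive deletion of displaced leaves, it would occupy $S_n^{\rm live}$ slots. Both quantities refer to a run that is allowed to continue beyond capacity $M$.

**Problem 1.** Determine the worst-case growth of $S_n$ and $S_n^{\rm live}$.

## III. Hard Instances

We first show that the planner can be made to simulate a random process on a graph. We then describe the two graphs used in the analysis.

### A. Core Construction

A *grid graph* is a finite rooted directed graph with vertices in $\mathbb Z^d$, where $d\ge2$. Each edge has the form $e=(z,z+g)$ with

$$g\in\{\mathbf e_1,\dots,\mathbf e_d,\ \mathbf e_1+\mathbf e_2\}.$$

It has a *threshold* $\theta_e\in[1/4,1)$ and a *width* $1-\theta_e$. Its *color* consists of $g$ and the parity of $z_i$, where $i$ is the first nonzero coordinate of $g$. Edges of the same color are disjoint. There are $q=4d+2$ controls: the $2d+2$ colors and $2d$ others.

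In the *graph process*, vertices play the role of regions and $T_{\rm prop}=1$. A sample $(u,\tau)$ at the tail of $e$ is a *hit* for $e$ if $u$ is the color of $e$ and $\tau\ge\theta_e$. A hit produces a candidate at the head of $e$, at additional cost $\tau$. Its *excess* is $\tau-\theta_e$. Other samples produce nothing. Insertion and suspension work as in Section II.

**Lemma 1.** *Take a grid graph and $W\ge2$. Let $X$ be a finite union of unit grid cubes that includes every cube whose lower corner is within $\ell_\infty$-distance $2d$ of a vertex. Use these cubes as regions, and identify each vertex $z$ with $z+[0,1)^d$. There is an obstacle-free minimum-time problem on $X$, with $U=\{1,\dots,q\}$ and $T_{\rm prop}=K_c=1$, such that:*

- *the dynamics are smooth in $x$, have Lipschitz constants $O(\log(dW))$, and are small-time locally controllable;*
- *each propagation meets at most five regions;*
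- *with probability at least $1-1/W$, Kino-PAX⁺ and the graph process make the same insertions, with the same costs, in all iterations completed within $W$ samples.*

The proof is in the Appendix. We call these *graph problems*. When the goal is the cube of a reachable vertex, they have a $\delta$-robust solution for the region diagonal $\delta=\sqrt d$, as [1] assumes.

To handle varying branching factors, we measure time in *ticks*. Put $\Lambda_t=\lambda_1+\dots+\lambda_t$. Give each vertex an independent sample for every positive integer tick. In iteration $t$, an active vertex uses the samples of ticks $\Lambda_{t-1}+1,\dots,\Lambda_t$, and other vertices ignore theirs. Given everything up to tick $\Lambda_t$, all later samples remain independent and uniform.

### B. The Diamond Chain

Take positive integers $N,n,\lambda,\Gamma$, and suppose that $\lambda\le\lambda_t\le\Gamma\lambda$ for all $t$. Put

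$$G=\Gamma(I+1),\qquad Z=\min\{n,\sqrt{\lambda n}\}.$$

Let $Q$ be an integer, larger than a sufficiently large absolute constant, and assume

$$Q\ge\lceil\log_2(Nn\lambda)\rceil^3,\qquad N\ge Q^7,\qquad Z\ge G^2Q^{17}. \tag{2}$$

Let $b=\lceil\log_2N\rceil^2$, let $r\ge0$ be the largest integer with $Q^7b^r\le N$, and set $d=r+2$. Then $d\le\log_2N$, $b\ge d^2$, $q\le Q$ and $b^r\ge N/Q^8$. Define

$$L=\Big\lfloor\log_2\frac{Z}{G^2Q^{16}}\Big\rfloor,\quad m=Q^4,\quad \gamma=\frac1Q,\quad B=G\lambda,\quad \mu=\max\{2^L,B\}.$$

Any $I+1$ consecutive iterations span at most $B$ ticks. For $1\le k\le L$, the cost scales are

$$\Delta_k=2^{-k-1},\qquad \zeta=\frac1{Q^6\mu},\qquad \sigma=(m+2)\zeta,$$

and the time scales and slow widths are

$$w_k=(2+3\gamma)^{L-k}GQ^{15}\mu,\qquad F=4GQ^{13}\mu,\qquad p_k=\frac{mq}{(1+2\gamma)w_k}.$$

We have $2\le L\le Q$ and

$$(L+1)\sigma\le\Delta_L,\qquad p_k\le\zeta,\qquad F\le4\gamma^2w_k,\qquad 4w_1\le\lambda n. \tag{3}$$

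The first three inequalities follow by substitution. The last follows from $w_1\le e^{3/2}2^{L-1}w_L$ and $2^L\mu\le\lambda n/(GQ^{16})$.

The graph has junctions $v_k=(k(m+1),k,0,\dots,0)$ for $0\le k\le L$, with root $v_0$. *Diamond* $k$ consists of two routes from $v_{k-1}$ to $v_k$, each with $m+2$ edges.

- The *slow route* has an entry edge of width $\zeta$ and then $m$ *slow edges* of width $p_k$, all along $\mathbf e_1$. It ends with an exit edge along $\mathbf e_2$ of threshold $1/2$. Let $A_k$ be the sum of its thresholds.
- The *fast route* has one edge along $\mathbf e_2$ and then $m+1$ edges along $\mathbf e_1$, each of threshold $(A_k+\Delta_k)/(m+2)$. Their widths are at least $1/(4m+8)\ge\zeta$.

The slow route is thus cheaper by about $\Delta_k$. We will see that crossing it takes about $w_k$ ticks.

Finally, attach to $v_L$ a *fan*: a directed spanning tree of the $b^r$ points $v_L+(0,0,z)$, $z\in\{0,\dots,b-1\}^r$, with thresholds $1/2$. Its depth is at most $Q$. For a fan vertex $v$, let $A_v$ be the sum of the thresholds from $v_L$ to $v$.

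Every node of this graph process costs at most $L(m+2)+Q\le Q^6$. In Lemma 1 we can take $X$ to be a box whose number of cubes is

$$(L(m+1)+1+4d)(L+1+4d)(b+4d)^r=O(Q^6b^r)\le N.$$

### C. The Ladder

The second graph is planar and has a single parameter, again called $m$. Its vertices are

$$a_j=(j,j)\ \ (0\le j\le m),\qquad a_j'=(j+1,j)\ \ (0\le j<m),\qquad y_i=(i,i+1)\ \ (0\le i\le 2m+1).$$

The edges $a_j\to a_j'\to a_{j+1}$ and $a_j\to y_j$ have threshold $1/4$. The edges $y_i\to y_{i+1}$ have threshold $3/4$. The root is $a_0$ and the goal is $y_{2m+1}$. There are $4m+3$ vertices, so $X$ can be chosen with $O(m)$ cubes.

For $0\le j\le\min\{i,m\}$, *route $j$* to $y_i$ is the path that uses the edge $a_j\to y_j$. It has $i+j+1$ edges and threshold sum $(3i-j+1)/4$. Each extra edge therefore saves $1/4$.

## IV. Analysis

### A. Upper Bounds

**Theorem 1.** *Let Assumption 1 hold. Suppose that the first $n\ge1$ iterations use at most $W$ samples, and that each constant-control trajectory of duration at most $T_{\rm prop}$ meets at most $\ell$ regions. For any rule that chooses $V_A$ and $\lambda_t$ from the past:*

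*(a) $S_n\le nN$ and $S_n^{\rm live}\le N^2$.*

*(b) For $C>0$, the expected number of stored nodes of cost at most $C$ is at most*

$$N+2\sqrt{\kappa NW},\qquad\text{where }\kappa=\ell K_cC/T_{\rm prop}.$$

*(c) $\mathbb E S_n\le(N(1+\ln W))^N$.*

*Proof.* (a) Each iteration inserts at most one node per region, and none in the root's region. A descendant costs more than its ancestor, so it cannot be inserted in that ancestor's region. Hence each of the at most $N$ paths from the root to a representative has at most $N$ nodes.

(b) Fix $\eta>0$. Call a candidate *marginal* if its cost lies in $[c-\eta,c]$, where $c<\infty$ is the label of its region at the start of the iteration.

Condition on the past and on the sampled control. The cost increases with the duration at rate at least $1/K_c$. For each of the at most $\ell$ regions met, the durations giving a marginal candidate thus have measure at most $K_c\eta$. The expected number of marginal candidates is at most $W\ell K_c\eta/T_{\rm prop}=\kappa W\eta/C$.

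Consider the nodes of cost at most $C$ inserted in one region. After the first, at most $C/\eta$ of them lower the label by more than $\eta$, and the rest are marginal. The expected total is at most

$$N+NC/\eta+\kappa W\eta/C.$$

Choose $\eta=C\sqrt{N/(\kappa W)}$.

(c) Recursively give each potential node its own sequence of $W$ independent samples, which the planner uses in order. Call a valid child a *record* if it is cheaper than all earlier valid siblings in its region. By symmetry, the $i$th child is a record in a given region with probability at most $1/i$. The expected number of chains of $k$ successive records from the root is therefore at most $(N(1+\ln W))^k$. Almost surely, each inserted node ends such a chain with $k<N$. Summing over $k$ proves the bound. ∎

Part (b) covers all nodes when $C$ is $N$ times the largest segment cost. Part (c) shows that growth polynomial in $W$ requires $N=\Omega(\log W/\log\log W)$. We show next that polylogarithmically many regions suffice.

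### B. Lower Bound on the Stored Size

Consider the graph process on the diamond chain. For real $s\ge0$, let $c_v(s)$ be the label of $v$ after the last iteration $t$ with $\Lambda_t\le s$. Put $c_v(s)=\infty$ for $s<0$, and write $c_k=c_{v_k}$. These functions are nonincreasing, and $c_0(s)=0$ for $s\ge0$.

**Lemma 2.** *With probability $1-e^{-\Omega(Q^2)}$, for all $s\le\lambda n$, all $1\le k\le L$ and all fan vertices $v$,*

$$c_k(s)\ge A_k+\min\{c_{k-1}(s)+\Delta_k,\ c_{k-1}(s-(1+\gamma)w_k)\}, \tag{4}$$

$$c_k(s)\le A_k+\sigma+\min\{c_{k-1}(s-F)+\Delta_k,\ c_{k-1}(s-(1+3\gamma)w_k)\}, \tag{5}$$

$$A_v+c_L(s)\le c_v(s)\le A_v+\sigma+c_L(s-F). \tag{6}$$

*Proof.* Each estimate below is conditional on the history up to an iteration $t\le n$, and fails with probability $e^{-\Omega(Q^2)}$. By (2), there are only $e^{O(Q)}$ choices of $t$ and of an edge or diamond. A union bound lets us assume all the estimates together.

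*Step 1: edges of width at least $\zeta$ are crossed quickly.* Suppose that the tail of such an edge $e$ is occupied after iteration $t$. It is active at least once in every later block of $I+1$ iterations. Indeed, by (P), an unchanged representative cannot be inactive throughout the block, and a new one is active immediately.

The tail therefore uses at least $\lambda$ samples per block. Each is a hit with excess at most $\zeta$ with probability $\zeta/q$. Except with probability $e^{-Q^2}$, such a hit occurs within $\lceil Q^3/(\zeta\lambda)\rceil$ blocks. These span at most $B+GQ^9\mu\le F/(m+2)$ ticks. Hence

$$c_{\rm head}(s)\le c_{\rm tail}\big(s-F/(m+2)\big)+\theta_e+\zeta. \tag{7}$$

Chaining (7) gives the bound by the first term in (5), and the upper bound in (6). The lower bound in (6) holds because each node at $v$ descends from a node at $v_L$.

*Step 2: the slow route is not crossed early.* Suppose that a node inserted at $v_{k-1}$ in iteration $t$ has a descendant at $v_k$ through the slow route. This requires hits for the $m$ slow edges at increasing ticks after $\Lambda_t$.

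The earliest such sequence, counting even unused samples, is found greedily. The number $Y$ of ticks it takes is distributed as the number of Bernoulli$(p_k/q)$ trials needed for $m$ successes. Its mean is $(1+2\gamma)w_k$. Chernoff bounds give

$$(1+\tfrac32\gamma)w_k\le Y\le(1+\tfrac52\gamma)w_k, \tag{8}$$

except with probability $e^{-\Omega(\gamma^2m)}=e^{-\Omega(Q^2)}$.

So if the representative of $v_k$ at tick $s$ used the slow route, its ancestor at $v_{k-1}$ was inserted by tick $s-(1+\gamma)w_k$. That ancestor costs at least $c_{k-1}(s-(1+\gamma)w_k)$. If the representative used the fast route, it costs at least $c_{k-1}(s)+A_k+\Delta_k$. This proves (4).

*Step 3: the slow route is not crossed late.* Let $x_1,\dots,x_{m+1}$ be the successive endpoints of the slow edges, and suppose that $x_1$ is occupied after iteration $t$. Put a token on $x_1$. Move it from $x_i$ to $x_{i+1}$ at the end of the next iteration in which $x_i$ uses a hit. Each move increases the label under the token by at most $1\le(1-p_k)+\zeta$.

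Consider the window of $(1+\frac{11}4\gamma)w_k$ ticks after $\Lambda_t$. Until the token reaches $x_{m+1}$, each tick of the window is of one of three kinds.

1. The token's vertex is active and has had no earlier hit in this iteration. Whether a tick is of this kind depends only on earlier ticks. These ticks are therefore Bernoulli$(p_k/q)$ trials, and as in (8) there are at most $(1+\frac52\gamma)w_k$ of them.
2. The token's vertex has already had a hit in this iteration. There are at most $mB$ such ticks.
3. The token's vertex is inactive. The only edge into $x_i$ has width at most $\zeta$. Since $\zeta w_k\ge Q^9$, a Chernoff bound shows that this edge has at most $2\zeta w_k$ hits in the window. Thus $x_i$ has at most $1+2\zeta w_k$ representatives during the window, each inactive for at most $B$ ticks. There are at most $mB(1+2\zeta w_k)$ such ticks in total.

Since $mB\zeta\le\gamma^2$ and $mB\le w_k/Q^{11}$, the last two kinds account for at most $3\gamma^2w_k$ ticks. The three kinds cannot fill the window, so the token arrives within it. By (7), the entry and exit edges add at most $F\le\gamma w_k/4$ ticks. The total cost is at most $A_k+\sigma$, which gives the second term in (5). ∎

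The next lemma shows that each diamond roughly halves both the size of a drop and the time between drops.

**Lemma 3.** *Suppose that (4) and (5) hold, and put $s_k=w_1-w_k+F$. For $1\le k\le L$ and $s_k\le s\le\lambda n-w_k$,*

$$c_k(s)\le c_k(s+w_k)+\Delta_k+k\sigma.$$

*Proof.* For $k=1$, we have $s\ge F$, so (5) gives $c_1(s)\le A_1+\sigma+\Delta_1$. Also $c_1(s+w_1)\ge A_1$.

For $k\ge2$, apply (4) at $s+w_k$ and consider which term attains the minimum.

*Case 1 (slow term).* Since $F\le\gamma w_k$, we have

$$c_k(s+w_k)\ge A_k+c_{k-1}(s-\gamma w_k)\ge A_k+c_{k-1}(s-F).$$

The first term of (5) now gives $c_k(s)\le c_k(s+w_k)+\Delta_k+\sigma$.

*Case 2 (fast term).* Put $s'=s-(1+3\gamma)w_k$. Since $w_{k-1}=(2+3\gamma)w_k$, we have $s'\ge s_{k-1}$ and $s'+w_{k-1}=s+w_k$. By the second term of (5), the induction hypothesis and $\Delta_{k-1}=2\Delta_k$,

$$\begin{aligned}c_k(s)&\le A_k+\sigma+c_{k-1}(s')\\&\le A_k+c_{k-1}(s+w_k)+2\Delta_k+k\sigma\\&\le c_k(s+w_k)+\Delta_k+k\sigma.\qquad∎\end{aligned}$$

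**Theorem 2.** *Suppose that $\lambda\le\lambda_t\le\Gamma\lambda$ for all $t$. Put $G=\Gamma(I_{\max}+2)$ and $Z=\min\{n,\sqrt{\lambda n}\}$, and let $Q$ be a sufficiently large integer satisfying (2). There is a graph problem with at most $N$ regions on which, with probability at least $0.99$, Kino-PAX⁺ inserts at least*

$$\frac{NZ}{G^2Q^{25}}$$

*nodes in its first $n$ iterations, all of cost at most $Q^6$. The dimension is at most $\log_2N$, and is two when $N=Q^7$.*

*Proof.* Work on the event of Lemma 2 and fix a fan vertex $v$. For $w_1\le s\le3w_1$, the inequalities (3) show that Lemma 3 applies at $s-F$ with $k=L$. Together with (6), it gives

$$\begin{aligned}c_v(s)&\le A_v+\sigma+c_L(s-F)\\&\le A_v+c_L(s-F+w_L)+\Delta_L+(L+1)\sigma\\&\le c_v(s+w_L/2)+2\Delta_L.\end{aligned}$$

Thus no insertion at $v$ during $(w_1,3w_1]$ lowers the label by more than $2\Delta_L$.

Let $A=A_1+\dots+A_L+A_v$. Since $c_0(-\gamma w_1)=\infty$, inequality (4) gives $c_1(w_1)\ge A_1+\Delta_1$. By (4) and (6),

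$$c_v(w_1)\ge A+\Delta_1.$$

On the other hand, telescoping gives

$$F+\sum_{k=1}^L(1+3\gamma)w_k=F+(1+3\gamma)w_1+(w_1-w_L)\le3w_1.$$

Applying (6), and then the second term of (5) in every diamond, we obtain

$$c_v(3w_1)\le A+(L+1)\sigma\le A+\Delta_1/2.$$

The number of insertions at $v$ is therefore at least

$$\frac{\Delta_1}{4\Delta_L}=2^{L-3}\ge \frac{Z}{G^2Q^{17}}.$$

They occur within $n$ iterations, because $3w_1\le\lambda n\le\Lambda_n$. Sum over the $b^r\ge N/Q^8$ fan vertices, and apply Lemma 1 with $W=\Gamma\lambda nN$ and goal $v_L$. ∎

**Remark 1 (Tightness).** With a constant branching factor, $\Gamma=1$ and the sample budget is $W=\lambda nN$. Then $NZ=\min\{nN,\sqrt{NW}\}$. Graph problems have $\kappa\le5Q^6$ at $C=Q^6$. For fixed $I_{\max}$ and $Q=\Theta(\log^3W)$, Theorems 1 and 2 thus agree up to a power of $\log W$ throughout the range (2).

**Corollary 1.** *Fix $I_{\max}$ and use rule (1). For every sufficiently large $M$, there are a planar graph problem with $\operatorname{polylog}M$ regions and an $n=M\operatorname{polylog}M$ such that, with probability at least $0.9$:*

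- *$S_n>M$, and no solution is found by iteration $n$;*
- *with unlimited storage, a solution is found within $n\operatorname{polylog}M$ iterations.*

*Proof.* Take

$$Q=\lceil3\log_2M\rceil^3,\quad N=Q^7,\quad \lambda=\lfloor M/N\rfloor,\quad \Gamma=2N,\quad n=MQ^{80}.$$

Since $1\le|V_A|\le N$, rule (1) gives $\lambda\le\lambda_t\le\Gamma\lambda$. Also $G=O(Q^7)$ and $Z\ge MQ^{36}$, so (2) holds. The bound of Theorem 2 is $\Omega(MQ^4)>M$.

Add an edge from $v_L$ along $\mathbf e_1$ of width $p=1/(100\Gamma\lambda n)$, and make its head the goal. The box still has at most $N$ cubes. The new vertex affects the rest of the process only through $\lambda_t$, so the proof of Theorem 2 still applies.

In $n$ iterations, $v_L$ uses at most $\Gamma\lambda n$ samples. The goal therefore stays empty with probability at least $0.99$. In the next $(I+1)\lceil10q/(p\lambda)\rceil=O(\Gamma n)$ iterations, $v_L$ uses at least $10q/p$ samples, and so reaches the goal with probability at least $1-e^{-10}$. Lemma 1 with $W=M^3$ covers the whole run. ∎

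By Theorem 1(a), overflow takes more than $M/N$ iterations. Up to polylogarithmic factors, this problem therefore fills the array as fast as is possible with its number of regions.

### C. Lower Bound on the Live Size

Most nodes stored in the diamond chain could be reclaimed. The ladder shows that reclaiming them does not bring the worst case down to $O(N)$.

**Theorem 3.** *Let $m$ be sufficiently large, and suppose that $\sqrt m\ln^2m\le\lambda_t\le\bar\lambda$ for all $t$. There is a planar graph problem with $O(m)$ regions, depending only on $m$ and $\bar\lambda$, with the following property. For any $I_{\max}$, with probability at least $0.99$,*

$$S_{2m+1}^{\rm live}\ge(m+1)^2,$$

*and the first solution is found in iteration $2m+2$.*

*Proof.* Consider the graph process on the ladder, where $q=10$. Put $n=2m+2$ and $\beta=30/(\sqrt m\ln m)$.

For an edge $e$ and $t\le n$, let $\xi(e,t)$ be the least excess of a hit for $e$ among the ticks of iteration $t$, whether or not the tail uses these ticks. Set $\xi(e,t)=\beta$ if there is no hit with excess below $\beta$.

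All widths exceed $\beta$. Given the earlier iterations, $\xi(e,t)$ therefore has the same distribution for every edge. Let $\psi_t\in[0,\beta]$ be its conditional mean, and put $\Psi_t=\psi_1+\dots+\psi_t$. The conditional probability that $\xi(e,t)=\beta$ is $(1-\beta/10)^{\lambda_t}\le m^{-3}$. With probability $1-o(1)$, this happens for none of the $O(m^2)$ pairs $(e,t)$.

A *schedule with deadline $t\le n$* is a route to some $y_i$, together with strictly increasing iterations in $\{1,\dots,t\}$ assigned to its edges. Its *slack* $h$ is $t$ minus the number of edges. Its *excess* is the sum of the corresponding values of $\xi$. There are at most $n^{h+3}$ schedules of slack $h$, since each is determined by its deadline, endpoint, route and skipped iterations.

Along a fixed schedule, the terms $\xi(e,t')-\psi_{t'}$ are martingale differences bounded by $\beta$. By Azuma's inequality, their sum exceeds $(h+1)/32$ in absolute value with probability at most

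$$2\exp\Big(-\frac{(h+1)^2}{2048\,n\beta^2}\Big)=\exp\big(-\Omega((h+1)^2\ln^2m)\big).$$

A union bound shows that, with probability $1-o(1)$, every schedule satisfies

$$\Psi_t-h\beta-\frac{h+1}{32}\ \le\ \text{excess}\ \le\ \Psi_t+\frac{h+1}{32}. \tag{9}$$

Assume both events. We claim that, for every path of $t\le n$ edges from the root, iteration $t$ inserts a node that followed this path, and that its edge $e$ in position $t'$ has excess $\xi(e,t')$.

We use induction on $t$, starting from the root. The node for the first $t-1$ edges has just been inserted, so it is active by (P). It produces the required candidate, which is the cheapest of its children at that vertex. If the path ends at some $a_j$ or $a_j'$, it is the only path to that vertex. The vertex was empty, so the candidate is inserted.

Otherwise the path is route $j$ to some $y_i$, and $t=i+j+1$. Any competitor produced by iteration $t$ followed a route $j'\le j$, with a schedule of slack $h=j-j'$. If $h=0$, the competitor has the same parent and is not cheaper. If $h\ge1$, its threshold sum is larger by $h/4$, and its actual excess is at least that of its schedule. By (9), its cost exceeds that of our candidate by at least

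$$\frac h4-h\beta-\frac{h+2}{32}>0.$$

This proves the claim.

After iteration $2m+1$, the representative of $y_{2m-j}$ has therefore followed route $j$, for each $0\le j\le m$. Its path contains $2m-2j+1$ nodes at $y_j,\dots,y_{2m-j}$. Nodes belonging to different $j$ are distinct, because they followed different routes. Hence

$$S_{2m+1}^{\rm live}\ge\sum_{j=0}^m(2m-2j+1)=(m+1)^2.$$

The shortest path to the goal has $2m+2$ edges, so by the claim the goal is first reached in that iteration. Apply Lemma 1 with $W=(4m+3)n\bar\lambda$. ∎

**Corollary 2.** *Use rule (1) and keep only live nodes. Capacity $M\ge N^2$ always holds the tree. Conversely, for every sufficiently large $M$, there is a planar graph problem with $O(\sqrt M)$ regions on which, with probability at least $0.99$, the live size exceeds $M$ before a solution is found.*

*Proof.* The first statement is Theorem 1(a). For the second, take $m=\lceil\sqrt M\rceil$. In the graph process on the ladder, $|V_A|\le4m+3$, so

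$$M\ge\lambda_t\ge\lfloor M/(4m+3)\rfloor\ge\sqrt m\ln^2m.$$

The proof of Theorem 3 applies with $\bar\lambda=M$, and $(m+1)^2>M$. ∎

## V. Conclusion

Keeping one representative per region bounds the active set of Kino-PAX⁺, but the tree can be much larger. In the range of Theorem 2, with constant branching and polylogarithmic $\kappa$, its worst-case size is $\min\{nN,\sqrt{NW}\}$ up to polylogarithmic factors. The second term is the geometric mean of the number of regions and the number of propagations. With large branching factors, even the live part of the tree can be quadratic in $N$. A version of the guarantees in [1] for memory nearly linear in $N$ thus needs further assumptions on the problem or a change to the algorithm beyond garbage collection. The growth rate for a fixed standard system, such as the double integrator, remains open.

## Appendix: Proof of Lemma 1

Each color will pull the robot toward an equilibrium just inside the next cube. Set

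$$\varepsilon=\frac1{8dW^2},\quad K=4\ln(1+1/\varepsilon),\quad \varepsilon_e=\frac1{\exp(K\theta_e)-1},\quad \nu=\frac{\varepsilon\exp(-K)}2.$$

Since $\theta_e\in[1/4,1)$, we have $\nu\le\exp(-K)\le\varepsilon_e\le\varepsilon$.

*Dynamics.* For an edge $e=(z,z+g)$, take a smooth function $\chi_e:\mathbb R^d\to[0,1]$ with gradient $O(1)$. Let it equal one within distance $1/8$ of the edge and zero beyond distance $1/4$. Distinct edges of one color are at least $1/\sqrt2$ apart. Every lattice point other than an edge's endpoints is also at least that far from the edge. For a color $u$, define

$$f(x,u)=K\sum_{e=(z,z+g)\text{ of color }u}\chi_e(x)\sum_{i:\,g_i=1}(z_i+1+\varepsilon_e-x_i)\,\mathbf e_i.$$

The other $2d$ controls give the constant *drift* fields $\pm(\nu/2)\mathbf e_i$.

Both $f$ and its derivative in $x$ are $O(K)$, which gives the Lipschitz bounds. In one propagation, at most two coordinates change, each monotonically and by less than two. So at most five regions are met.

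The drift fields give small-time local controllability and Chow's condition. They also connect the center of any ball to any of its points, in either direction, without leaving the ball. Thus the endpoints of a trajectory along the graph can be displaced by any amount below $2d$ while staying within that distance of the trajectory and inside $X$. Such trajectories are therefore $\sqrt d$-robust.

*Coupling.* Place the initial state at offset $(\nu,\dots,\nu)$ from the root vertex, and drive both processes with the same samples. We maintain the invariant that every inserted node has state $z+y$, where $z$ is its vertex in the graph process and $y\in[\nu,\varepsilon]^d$.

Consider a sample $(u,\tau)$ at such a node, and suppose that $u$ is the color of an edge $e=(z,z+g)$. While $\chi_e=1$, each moving coordinate satisfies

$$x_i(\tau)-z_i-1=\varepsilon_e-(1+\varepsilon_e-y_i)\exp(-K\tau). \tag{10}$$

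This solution stays within $\varepsilon\sqrt d<1/8$ of the point $z+(1-\exp(-K\tau))g$ of the edge, so (10) holds throughout. Note that $1+\varepsilon_e=\varepsilon_e\exp(K\theta_e)$ and $K\ge1$.

- If $\tau<\theta_e-2\varepsilon$, then (10) is negative, because $(1-\varepsilon)\exp(2\varepsilon)\ge1$. The candidate remains in the cube of $z$.
- If $\tau>\theta_e+\varepsilon$, then (10) lies between $\varepsilon_e(1-\exp(-\varepsilon))\ge\nu$ and $\varepsilon_e$. The candidate lies in the cube of $z+g$, has additional cost $\tau$, and satisfies the invariant.

Every other control keeps the robot in the cube of $z$. The color of an incoming edge $e$ moves its offsets toward $\varepsilon_e$, any other color leaves it fixed, and a drift moves it by at most $\nu/2$. A candidate in its parent's cube costs more than the parent and is rejected.

The two processes therefore agree unless some sample with the color of an outgoing edge $e$ has $\tau\in[\theta_e-2\varepsilon,\theta_e+\varepsilon]$. Among the first $W$ samples, this has probability at most $3\varepsilon W\le1/W$. ∎
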